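# The Optimal Task Order Squares the Error of Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task order affects forgetting, but it is not known how much the best order can achieve when there are many tasks. We answer this question for generic tasks in the linear teacher-student model of Li and Hiratani. When $P$ tasks have random similarities of size $d^{-1/2}$ and the load $\alpha=P/d$ is small, a random order has error about $\alpha/2$ per task. We prove that the best order has error $\Theta(\alpha^2)$, and that an order achieving this rate can be found in polynomial time. For Gaussian similarities, greedy rules and the periphery-to-core rule remain at order $\alpha$. The proof removes tasks one at a time, using a selection rule that leaves the remaining similarities statistically unchanged.

## 1. Introduction

A network trained on a sequence of tasks forgets the earlier ones, and the amount it forgets depends on their order. Li and Hiratani (2025) expressed the final error of a linear learner through the upper triangle of a task similarity matrix. From this formula they obtained two heuristics: learn atypical tasks first (periphery-to-core), and make neighboring tasks dissimilar (max-path). The underlying optimization problem was left open. How small is the error of the best of the $P!$ orders, and can a comparable order be computed?

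Here we settle this problem, up to a constant factor, for randomly generated tasks in the overparameterized regime. Such tasks have no clusters or hierarchy, so one might expect order to matter little. Instead, the best order removes the entire leading term of the error, reducing it from about $\alpha/2$ to $\Theta(\alpha^2)$. To reach a small error $\varepsilon$ per task, random ordering needs dimension $d\asymp P/\varepsilon$, whereas optimal ordering needs only $d\asymp P/\sqrt\varepsilon$. Each task is still learned once, with no replay or regularization.

To leading order, the residual of a task is its total similarity to the tasks learned after it. We show that these sums can be made negligible in mean square. We then derive an identity, valid for every order, which shows that the remaining $\alpha^2$ term cannot be removed.

## 2. Related Work

Bell and Lawrence (2022) observed that dissimilar neighbors improve continual learning. Lin et al. (2023) analyzed optimal orders for special task structures with isotropic inputs. Li and Hiratani (2025) introduced the model used here and studied its dependence on order by perturbation and by enumerating small examples.

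Another line of work views continual regression as the Kaczmarz method (Evron et al., 2022). Dereziński and Dong (2026) obtained the optimal worst-case rate for randomly sampled steps. Tsipory et al. (2025) showed that single-pass greedy orders can fail catastrophically, and asked whether ordering alone can mitigate forgetting. Oswald and Zhou (2017) studied reorderings that control the norm of a triangular truncation. These results do not determine the best order's error on typical instances. For unsigned graphs, Borsik and Madarasi (2025) study the same sum-of-squares ordering objective as our Section 4, but no cancellation is possible there.

Our proof uses the tree basis of Jones and Pesenti (2024), the transport estimate of Peyre (2018), and a discretization argument from diffusion sampling (Chen et al., 2023). The new ingredients are the removal scheme of Section 4 and the tree cancellation of Appendix C.

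## 3. The Error of the Best Order

### 3.1 Model Setting

Task $i$ generates inputs $A_is$ and targets $B_is$ from a Gaussian latent vector $s$. Corresponding entries of the $A_i$ have correlation matrix $C^{in}=I+M$ across tasks, and those of the $B_i$ have correlation matrix $C^{out}$. A linear student starts at zero and is trained to convergence on each task, in an order $\pi$.

For a matrix $X$, let $U_\pi(X)$ keep the entries $(i,j)$ with $i$ before $j$ and set the others to zero. Put $U=U_\pi(M)$. When the latent dimension is negligible relative to the input dimension, the total final error is (Li and Hiratani, 2025, Theorem 3.1)

$$\bar\epsilon_f(\pi)=\big\|(C^{out})^{1/2}(I+U)^{-1}U^T\big\|_F^2. \tag{1}$$

We take (1) as our objective. In their main setting, $C^{out}=\mathbf 1\mathbf 1^T$, it becomes

$$\bar\epsilon_f(\pi)=\|r\|^2,\qquad r=U(I+U^T)^{-1}\mathbf 1. \tag{2}$$

If $C^{in}$ is the Gram matrix of unit vectors $a_i$, this is also the squared residual after one Kaczmarz sweep, started at zero, through the equations $\langle a_i,w\rangle=1$.

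A *standard Gaussian matrix* is symmetric, with zero diagonal and independent $N(0,1)$ entries above it. Its law in size $n$ is denoted by $\gamma_n$. We consider two ensembles.

- **Spherical:** $C^{in}$ is the Gram matrix of $P$ independent uniform unit vectors in $\mathbb R^d$.
- **Gaussian:** $C^{in}=I+d^{-1/2}G$ with $G\sim\gamma_P$.

Throughout, $P,d\to\infty$ with $P/d\to\alpha\in(0,\alpha_0]$, where $\alpha_0$ is a small absolute constant. "With high probability" (w.h.p.) means with probability tending to one. In both ensembles $C^{in}$ is positive definite w.h.p. The letter $K$ denotes an absolute constant, and the constants in $O(\alpha^k)$ are also absolute.

### 3.2 Main Result

**Theorem 3.1.** *Let $C^{out}=\mathbf 1\mathbf 1^T$. In either ensemble the following hold.*

1. *A uniformly random order has $\bar\epsilon_f/P=\alpha/2+O(\alpha^{3/2})$ w.h.p.*
2. *The best order satisfies, w.h.p.,*
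$$(1-K\sqrt\alpha)\,\alpha^2\ \le\ \min_\pi\frac{\bar\epsilon_f(\pi)}{P}\ \le\ K\alpha^2 .$$
3. *For fixed $\alpha$ and $\varepsilon>0$, a randomized algorithm given $C^{in}$ and $d$ runs in time polynomial in $P$ and, for large $P$, returns an order with $\bar\epsilon_f/P\le K\alpha^2$ with probability at least $1-\varepsilon$.*

Running time counts real arithmetic operations and draws of standard random variables. When the outputs are only partly correlated, the best order removes exactly the shared fraction of the leading error.

**Corollary 3.2.** *If $C^{out}=\rho_o\mathbf 1\mathbf 1^T+(1-\rho_o)I$ with $0\le\rho_o\le1$, then w.h.p.*
$$\min_\pi\bar\epsilon_f(\pi)/P=(1-\rho_o)\,\alpha/2+O(\alpha^{3/2}).$$

### 3.3 Comparison with Simple Rules

Call a rule *myopic* if it chooses each task using only similarities that involve an already learned task. Examples are choosing the task least similar to the previous one, which is the greedy max-path rule, and choosing the task with the largest current error.

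**Proposition 3.3.** *In the Gaussian ensemble with $C^{out}=\mathbf 1\mathbf 1^T$, any myopic rule has $\bar\epsilon_f/P=\alpha/2+O(\alpha^{3/2})$ w.h.p. Any rule that depends only on the row sums of $C^{in}$, including periphery-to-core, has $\bar\epsilon_f/P\ge\alpha/6-O(\alpha^{3/2})$ w.h.p.*

These three statements are proved in Appendix A from the results of the next section.

## 4. Construction of a Near-optimal Order

### 4.1 Reduction to Forward Sums

The error can be linearized for all orders at once (Appendix A.1).

**Lemma 4.1.** *In either ensemble one can construct $G\sim\gamma_P$ from $C^{in}$, in randomized polynomial time, such that w.h.p., for every $\pi$,*
$$\|U_\pi(M)\|\le K\sqrt\alpha,\qquad \|U_\pi(M)-d^{-1/2}U_\pi(G)\|\le K\alpha .$$

Since $r=U\mathbf 1-UU^T(I+U^T)^{-1}\mathbf 1$, it follows that, uniformly in $\pi$,

$$\sqrt{\bar\epsilon_f(\pi)/P}=\frac{\|U_\pi(G)\mathbf 1\|}{\sqrt{Pd}}+O(\alpha). \tag{3}$$

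We call the entries of $U_\pi(G)\mathbf 1$ the *forward sums*. Under a random order their squares add up to about $P^2/2$. Our central result is that this can be reduced to $o(P^2)$.

**Theorem 4.2.** *For every $\delta>0$ and all large $P$, there is a randomized order $\pi$, depending on $G\sim\gamma_P$, with*
$$\mathbb E\|U_\pi(G)\mathbf 1\|^2\le16\,\delta^2P^2 .$$
*For fixed $\delta$, it can be generated in polynomial time, up to an $o(1)$ total variation error in the law of $(G,\pi)$.*

### 4.2 Selecting a Task without Biasing the Others

Suppose $n$ tasks remain, with matrix $G\sim\gamma_n$. If task $j$ is learned next, its forward sum is $h_j=\sum_iG_{ij}$. We would like to choose a task with $h_j\approx0$. Doing so repeatedly, however, uses up the tasks with small row sums. We therefore need a selection rule that also replenishes them.

Write $G_{-j}$ for $G$ with task $j$ deleted. For matrices, gradients and the norm $|\cdot|$ refer to the $\binom n2$ entries above the diagonal.

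**Lemma 4.3.** *For every $\delta>0$ there are $n_0$ and $c>0$ with the following property. For $n>n_0$ there are functions $w_1,\dots,w_n$ of $G\sim\gamma_n$, which are permuted when the tasks are relabeled, take values in $[c,1/c]$, and have first and second derivatives bounded by a polynomial in $n$. With $\bar w=\frac1n\sum_jw_j$, they satisfy:*

*(a) $\mathbb E[w_j\mid G_{-j}]=1$;*

*(b) $\mathbb E[w_jh_j^2]\le\delta^2n$;*

*(c) $|\mathrm{Cov}(F,\bar w)|\le\delta\,(\mathbb E|\nabla F|^2/n)^{1/2}$ for every Lipschitz $F$ invariant under relabeling.*

The proof is in Appendix C. By (b), the weights favor tasks with small row sums. By (c), this preference is almost invisible once the task labels are forgotten.

### 4.3 The Ordering Algorithm

The algorithm keeps a working copy of $G$. For $n=P,P-1,\dots,n_0+1$ it performs three steps.

1. Move the working matrix slightly, changing its law from $\gamma_n$ to $\bar w\gamma_n$.
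2. Choose a remaining task $j$ with probability proportional to $w_j$.
3. Append $j$ to the order and delete it from the working matrix.

The last $n_0$ tasks are appended arbitrarily. Property (a) restores the exact law $\gamma_{n-1}$ after each deletion. Property (c) makes the moves so small that the resulting order is also good for the original matrix. Appendix B gives the proof.

## 5. Discussion

For generic tasks, the ratio between the errors of the best order and a random order is $\Theta(\alpha)$. The relative benefit of ordering therefore grows without bound with overparameterization.

The construction also suggests an ordering principle. The next task should have no net similarity to the remaining tasks. It should also be positively correlated with those whose net similarity is positive, and negatively correlated with the others. Removing it then pulls their net similarities toward zero. This is the first term of the expansion in Appendix C, and the later terms cancel its side effects.

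### Limitations

The results concern a linear model, centered random similarities and small load. They do not cover a fixed positive mean similarity. We do not determine the constant in front of $\alpha^2$. The algorithm is polynomial but not practical, and its exponent depends on the accuracy. Proposition 3.3 covers the greedy max-path rule, but not the exact longest Hamiltonian path. One step of the proof is a finite numerical check, given in Appendix D.

## A. From Forward Sums to the Final Error

### A.1 Proof of Lemma 4.1

Let $X$ be a random symmetric matrix with zero diagonal such that, for all real coefficients $\theta_{ij}$,

$$\mathbb E\exp\Big(\sum_{i<j}\theta_{ij}X_{ij}\Big)\le\exp\Big(\frac{s^2}2\sum_{i<j}\theta_{ij}^2\Big). \tag{4}$$

We claim that $\max_\pi\|U_\pi(X)\|\le Ks\sqrt P$ w.h.p.

There are at most $(eP/m)^{2m}$ pairs of disjoint index sets of size at most $m$. Take a union bound over these pairs and over $1/4$-nets of the two unit spheres. With probability at least $1-1/P$, all the corresponding submatrices have norm at most $Ks\sqrt{m\log(eP/m)}$.

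Now halve the order $\pi$ recursively. At level $k$, the part of $U_\pi(X)$ joining sibling intervals is a direct sum of such submatrices, with $m=\lceil P/2^k\rceil$. There are $O(\log P)$ levels, and the bounds sum to at most $Ks\sqrt P$. This proves the claim. Taking $X=G$ settles the Gaussian ensemble.

For the spherical ensemble, multiply the unit vectors by independent lengths $\sqrt{\chi_d^2/d}$, obtaining independent $x_i\sim N(0,I/d)$. Let $S_i$ be the Gram matrix of $x_1,\dots,x_{i-1}$, and set

$$g_i=\sqrt d\,S_i^{-1/2}\big(\langle x_j,x_i\rangle\big)_{j<i}.$$

Given the earlier vectors, $g_i$ is standard Gaussian. Thus the $g_i$ form the lower triangle of a matrix $G\sim\gamma_P$.

W.h.p. the singular values of $[x_1,\dots,x_P]$ lie within $2\sqrt\alpha$ of $1$ (Davidson and Szarek, 2001). In that case $\|S_i^{1/2}-I\|\le2\sqrt\alpha$ for all $i$. Let $X$ have lower-triangular rows $d^{-1/2}(S_i^{1/2}-I)g_i$, replaced by zero when this bound fails. Conditioning row by row gives (4) with $s=2\sqrt{\alpha/d}$. Hence $\max_\pi\|U_\pi(X)\|\le K\alpha$ w.h.p.

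Finally, w.h.p. $M=\Lambda(d^{-1/2}G+X)\Lambda$, where $\Lambda=\mathrm{diag}(1/\|x_i\|)=I+o(1)$. Diagonal scaling commutes with $U_\pi$, so the lemma follows. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

**Random order.** If $\pi$ is independent of $G$, the forward sums are independent with variances $P-1,\dots,0$. Hence $\|U_\pi(G)\mathbf 1\|^2/P^2\to1/2$ in probability, and (3) gives part 1.

**Upper bound.** Apply Theorem 4.2 with $\delta$ small. By Markov's inequality, $\|U_\pi(G)\mathbf 1\|\le\sqrt\alpha\,P$ with probability at least $1-\varepsilon/2$. Then (3) gives part 3. Since $\varepsilon$ is arbitrary and $K$ does not depend on it, the upper bound in part 2 follows.

**Lower bound.** Fix any order, and write $C=C^{in}$ and $z=(I+U^T)^{-1}\mathbf 1$. Then $r=Uz$ and $Cz=\mathbf 1+r$. Also $z^T\mathbf 1=z^Tz+z^Tr$. Eliminating $z$ gives an identity that holds for every order:

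$$\mathbf 1^TC^{-1}\mathbf 1-r^TC^{-1}r=(\mathbf 1+r)^TC^{-2}(\mathbf 1+r).$$

Dropping the nonnegative terms quadratic in $r$, we obtain

$$\|r\|\ge\frac{\mathbf 1^T(C^{-2}-C^{-1})\mathbf 1}{2\|C^{-2}\mathbf 1\|}. \tag{5}$$

By Lemma 4.1, w.h.p. $\|M\|=O(\sqrt\alpha)$ and $\|M\mathbf 1\|^2=P(\alpha+O(\alpha^{3/2}))$. The sum $\mathbf 1^TM\mathbf 1$ has mean zero and variance $O(P)$. Since $C^{-2}-C^{-1}=-M+2M^2+O(\alpha^{3/2})$, the numerator in (5) is $P(2\alpha+O(\alpha^{3/2}))$. The denominator is $2\sqrt P(1+O(\sqrt\alpha))$. This proves part 2.

**The corollary.** Here (1) equals $\rho_o\|r\|^2+(1-\rho_o)\|(I+U)^{-1}U^T\|_F^2$. By Lemma 4.1, the last squared norm is $P(\alpha/2+O(\alpha^{3/2}))$ for all orders simultaneously. Apply part 2 to the first term. ∎

### A.3 Proof of Proposition 3.3

Under a myopic rule, the entries among unlearned tasks are independent of everything inspected so far. The $i$-th forward sum is therefore $N(0,P-i)$ given the past, and the calculation for a random order applies.

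For the second claim, condition on the row sums, which fixes $\pi$. Suppose task $i$ has a set $S$ of $k$ successors. Up to a constant, its forward sum is $\sum_{j\ne i}v_jG_{ij}$, where $v_j=1_{j\in S}-k/(P-1)$.

This variable has covariance $0$ with row sum $i$ and covariance $v_j$ with row sum $j$. The row sums have covariance matrix $(P-2)I+\mathbf 1\mathbf 1^T$. Its conditional variance is therefore at least

$$\Big(1-\frac1{P-2}\Big)\|v\|^2=\Big(1-\frac1{P-2}\Big)\frac{k(P-1-k)}{P-1}.$$

Summing over $k$ gives $P^2/6-O(P)$. The norm $\|U_\pi(G)\mathbf 1\|$ is $\sqrt P$-Lipschitz in $G$, so its conditional variance is at most $P$. Hence its square is at least $(1/6-o(1))P^2$ w.h.p., and (3) finishes the proof. ∎

## B. Analysis of the Ordering Algorithm

### B.1 One Step

Let $\mathcal L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck generator for $\gamma_n$, with semigroup $P_s$. Put $\varphi=\int_0^\infty P_s(\bar w-1)\,ds$. Then

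$$-\mathcal L\varphi=\bar w-1,\qquad \nabla\varphi=\int_0^\infty e^{-s}P_s\nabla\bar w\,ds .$$

The function $\varphi$ is invariant under relabeling, and its gradient is bounded and Lipschitz. Integration by parts gives $\mathbb E|\nabla\varphi|^2=\mathrm{Cov}(\varphi,\bar w)$. Lemma 4.3(c) then yields $\mathbb E|\nabla\varphi|^2\le\delta^2/n$.

As in Peyre (2018), we turn this into a transport bound. For $0\le t\le1$ set

$$\rho_t=(1-t)^2+\big(1-(1-t)^2\big)\bar w,\qquad v_t=\frac{2(1-t)\nabla\varphi}{\rho_t}.$$

These satisfy $\partial_t(\rho_t\gamma_n)+\mathrm{div}(v_t\rho_t\gamma_n)=0$. The flow of the Lipschitz field $v_t$ therefore carries $\gamma_n$ to $\bar w\gamma_n$. This is step 1 of the algorithm. Because $\rho_t\ge(1-t)^2$, its displacement $\Delta_n$ satisfies

$$\mathbb E|\Delta_n|^2\le\int_0^1\mathbb E_{\gamma_n}\big[\rho_t|v_t|^2\big]\,dt\le\frac{4\delta^2}{n}. \tag{6}$$

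After step 2, the moved matrix and the selected index $j$ have joint law $\frac1nw_j\gamma_n$. By (a), the remaining matrix has law $\gamma_{n-1}$. By (b), the selected row sum has second moment at most $\delta^2n$.

### B.2 The Error Bound in Theorem 4.2

Extend each $\Delta_n$ by zeros to a $P\times P$ matrix, and put $\tilde G=G+\sum_n\Delta_n$. Entries involving a task never change after it is deleted. Thus the forward sums of $\tilde G$ are the selected row sums, apart from the last $n_0$ tasks, and

$$\mathbb E\|U_\pi(\tilde G)\mathbf 1\|^2\le\delta^2P^2+O_\delta(1).$$

For every order, Cauchy–Schwarz gives $\|U_\pi(\Delta_n)\mathbf 1\|\le\sqrt n\,|\Delta_n|$. By (6) and Minkowski's inequality,

$$\big(\mathbb E\|U_\pi(G)\mathbf 1\|^2\big)^{1/2}\le3\delta P+O_\delta(1).$$

### B.3 Running Time

To avoid solving the flow exactly, replace it by

$$dX_t=\big(v_t+\kappa\nabla\log\rho_t-\kappa X_t\big)\,dt+\sqrt{2\kappa}\,dB_t .$$

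The added terms cancel in the Fokker–Planck equation, so $X_t$ still has law $\rho_t\gamma_n$. They add at most $\sqrt\kappa\,\mathrm{poly}(P)$ to the root mean square displacement. For a sufficiently small inverse polynomial $\kappa$, the bound of B.2 is unchanged.

The drift is $\mathrm{poly}(P)$-Lipschitz in time and space. By the definition of the weights in C.4, the quantities $w_j$, $\nabla\bar w$ and $\nabla\varphi$ involve at most two nested expectations of explicit, polynomially bounded functions. All denominators are bounded below. Monte Carlo sampling thus estimates them with mean square error $\eta$ in time $\mathrm{poly}(P/\eta)$.

Run the Euler scheme with step $\eta$ and these estimates. As in Chen et al. (2023), apply Girsanov's theorem, conditionally on the Monte Carlo seeds. The relative entropy of the exact path law with respect to the simulated one is at most $1/(4\kappa)$ times the integrated mean square drift error along the exact process. This is at most $\eta\,\mathrm{poly}(P)/\kappa$.

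An inverse polynomial $\eta$ therefore makes the total variation error of each stage, including the choice of $j$, at most $P^{-2}$. Summing over the stages completes the proof of Theorem 4.2. ∎

## C. Construction of the Selection Weights

### C.1 Tree Coordinates

All trees are finite and unlabeled. Write $\bullet$ for the one-vertex rooted tree, $e(T)$ for the number of edges of $T$, and $\sigma_T$ for its number of automorphisms. Deleting the root of $T$ leaves a multiset of $\deg T$ rooted trees, its *branches*.

Let $Z_b\sim N(0,\sigma_b)$ be independent variables indexed by rooted trees. If $T$ has $m_b$ branches equal to $b$, define

$$H_T=\prod_b\mathrm{He}_{m_b}(Z_b;\sigma_b),$$

where $\mathrm{He}_m(\cdot\,;\sigma)$ is the monic Hermite polynomial for variance $\sigma$. The $H_T$ form an orthogonal basis of $L^2$, with $\mathbb EH_T^2=\prod_bm_b!\,\sigma_b^{m_b}=\sigma_T$.

For $G\sim\gamma_n$, put

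$$H_T^{(n)}=n^{-e(T)/2}\sum_\iota\prod_{xy\in T}G_{\iota(x)\iota(y)},$$

where $\iota$ runs over injective labelings of the vertices that send the root to task 1. Let $Z_b^{(n)}$ be this polynomial for the tree whose only branch is $b$. In particular, $Z_\bullet^{(n)}=h_1/\sqrt n$.

We use the following result of Jones and Pesenti (2024, Theorem 4.11): *all joint moments of finitely many $H_T^{(n)}$ converge to those of the corresponding $H_T$.* It follows that the $Z_b^{(n)}$ converge jointly in law, and that $H_T^{(n)}$ differs from its Hermite expression in the $Z_b^{(n)}$ by $o(1)$ in $L^2$.

For a law or density $\nu$ on the variables $Z_b$, let $\hat\nu(T)=\mathbb E_\nu H_T$. Let $\tau$ range over unrooted trees with at least one edge, and let $(\tau,x)$ be $\tau$ rooted at $x$. Define

$$\mathcal E(\nu)=\sum_\tau\frac{\big(\sum_{x\in\tau}\hat\nu(\tau,x)\big)^2}{e(\tau)\,\sigma_\tau}.$$

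A rooted tree $T$ arises from $\sigma_\tau/\sigma_T$ vertices of its underlying tree $\tau$. Applying Cauchy–Schwarz with $\sum_x\deg x=2e(\tau)$ gives

$$\mathcal E(\nu)\le2\sum_{T\ne\bullet}\frac{\hat\nu(T)^2}{\sigma_T\deg T}. \tag{7}$$

We will construct a probability law with $Z_\bullet=0$ and $\mathcal E=0$, and then smooth it.

### C.2 Exact Cancellation

Let $\eta_k$ and $\mu_m$ be the derivatives at zero of $e^{-x^2/2}$ and $e^{x-x^2/5}$, respectively. Thus $\eta_0=\mu_0=\mu_1=1$, and $\eta_k=0$ for odd $k$.

Let $\tau$ have at least three vertices. Give each leaf the time $0$ and each internal vertex $x$ a time $t_x>0$. Let $k_x$ and $m_x$ count the neighbors of $x$ with earlier and later times. Define

$$\phi(\tau)=\int\prod_{xy\in\tau}e^{-|t_x-t_y|}\prod_{x\text{ internal}}\big(-\eta_{k_x}\mu_{m_x}\big)\,dt .$$

This integral converges absolutely. For a rooted tree $b\ne\bullet$, let $b^+$ be $b$ with one extra leaf attached to its root, and put $f_b=\phi(b^+)$.

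**Lemma C.1.** $\displaystyle\sum_{b\ne\bullet}f_b^2/\sigma_b\le1.68$.

We prove this in C.3. Given the lemma, let $\tilde f=(f_b/\sqrt{\sigma_b})_{b\neq\bullet}$. Define $\nu_*$ by setting $Z_\bullet=0$ and taking $(Z_b/\sqrt{\sigma_b})_{b\ne\bullet}$ Gaussian, with mean $\tilde f$ and covariance $I-\frac25\tilde f\tilde f^T$. This covariance is positive because $\frac25\cdot1.68<1$.

The Hermite generating function under $\nu_*$ is

$$\mathbb E_{\nu_*}\exp\sum_b\big(\theta_bZ_b-\tfrac12\theta_b^2\sigma_b\big)=e^{-\theta_\bullet^2/2}\,e^{y-y^2/5},\qquad y=\sum_{b\ne\bullet}\theta_bf_b .$$

Hence, if $T$ has $k$ branches equal to $\bullet$ and other branches $b_1,\dots,b_m$,

$$\hat\nu_*(T)=\eta_k\,\mu_m\,f_{b_1}\cdots f_{b_m}. \tag{8}$$

**Lemma C.2.** $\mathcal E(\nu_*)=0$.

*Proof.* For the single edge, both rootings give $\eta_1=0$. Otherwise, let $\tau$ have $l$ leaves. By (8), rooting at a leaf $x$ gives $f_{\tau-x}=\phi(\tau)$.

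Split the integral defining $\phi(\tau)$ according to the earliest internal vertex $x$. Subtract its time $t$ from all other internal times. The leaf edges contribute a factor $e^{-lt}$, which integrates to $1/l$. The earlier neighbors of $x$ are exactly its adjacent leaves. The remaining integral factors over the nontrivial branches at $x$, in each of which $x$ acts as a leaf at time zero. By (8),

$$\phi(\tau)=-\frac1l\sum_{x\text{ internal}}\hat\nu_*(\tau,x).$$

The internal rootings therefore cancel the $l$ leaf rootings. ∎

### C.3 Proof of Lemma C.1

For $b\neq\bullet$, let $a_b(t)$ be the integral defining $\phi(b^+)$ with the extra leaf moved to time $t$. Put $a_\bullet(t)=e^{-t}$. Then $f_b=a_b(0)$ for $b\ne\bullet$.

The key observation is a parity constraint. The integrand vanishes unless every $k_x$ is even. Each edge is counted once, at its later endpoint. Writing $|b|$ for the number of vertices, we get

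$$\sum_{x\in b}k_x=|b|-1+1\{\text{the root of }b\text{ is later than }t\}.$$

So the root is later than $t$ exactly when $|b|$ is even. If $b\ne\bullet$ has $k$ branches of odd size and $m$ of even size, it follows that

$$a_b(t)=\begin{cases}-\eta_{k+1}\mu_m\displaystyle\int_t^\infty e^{t-s}\prod_ca_c(s)\,ds,&|b|\text{ even},\\[3mm]-\eta_k\mu_{m+1}\displaystyle\int_0^te^{s-t}\prod_ca_c(s)\,ds,&|b|\text{ odd},\end{cases} \tag{9}$$

where $c$ runs over the branches. By induction, each $a_b$ has constant sign.

Let $q_N(t,t')$ and $p_N(t,t')$ be the sums of $a_b(t)a_b(t')/\sigma_b$ over trees with $|b|\le N$, of odd and even size respectively. All terms are nonnegative. Mehler's formula gives

$$V(q):=\sum_k\frac{\eta_k^2q^k}{k!}=\frac1{\sqrt{1-q^2}},\qquad R(p):=\sum_m\frac{\mu_m^2p^m}{m!}=\frac{e^{5p/(5+2p)}}{\sqrt{1-4p^2/25}}$$

for $0\le q<1$ and $0\le p<5/2$. Multiply two copies of (9) and sum over multisets of branches. This yields

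$$q_{N+1}(t,t')\le e^{-t-t'}\Big(1+\int_0^t\!\!\int_0^{t'}e^{s+s'}\big[V(q_N)R'(p_N)-1\big]\,ds'\,ds\Big),$$

$$p_{N+1}(t,t')\le e^{t+t'}\int_t^\infty\!\!\int_{t'}^\infty e^{-s-s'}\,V'(q_N)R(p_N)\,ds'\,ds,$$

where $q_N,p_N$ are evaluated at $(s,s')$. The $-1$ removes the term with no branches, since $\bullet$ is counted separately.

Put $u=t+t'$ and $v=s+s'$. For fixed $v$, the range of $s$ has length at most $\min(v,u-v)$ in the first integral, and length $v-u$ in the second. Let $Q,\Pi$ be the functions of Lemma D.1. Starting from $q_0=p_0=0$, induction gives

$$q_N(t,t')\le Q(t+t'),\qquad p_N(t,t')\le\Pi(t+t').$$

By (9), $f_b=0$ for odd $|b|$. Hence $\sum_bf_b^2/\sigma_b=\lim_Np_N(0,0)\le\Pi(0)=1.68$. ∎

### C.4 Proof of Lemma 4.3

**Smoothing.** By (8), the right side of (7) for $\nu_*$ equals

$$2\sum_{k+m\ge1}\frac1{k+m}\,\frac{\eta_k^2}{k!}\,\frac{\mu_m^2\|\tilde f\|^{2m}}{m!}.$$

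This is finite, because $\eta_k^2/k!=O(k^{-1/2})$ and $R(1.68)<\infty$.

Apply Ornstein–Uhlenbeck noise for time $s$ to the variables $Z_b$. This multiplies $\hat\nu_*(T)$ by $e^{-s\deg T}$, so the resulting probability law has an $L^2$ density. Under this law $\mathbb EZ_\bullet^2=1-e^{-2s}$. The map $\sqrt{\mathcal E}$ is a seminorm. By (7), Lemma C.2 and dominated convergence, $\mathcal E$ tends to zero as $s\to0$.

Both $\mathcal E$ and the second moment of $Z_\bullet$ are continuous under $L^2$ approximation of the density. We can therefore fix a density $\nu$ with

$$\mathbb E[\nu Z_\bullet^2]\le\delta^2/4,\qquad\mathcal E(\nu)\le\delta^2/4,$$

that depends on finitely many $Z_b$ and equals a positive constant plus a nonnegative, compactly supported $C^2$ spline.

**The weights.** Let $\chi$ be a $C^2$ spline equal to the identity on $[-n,n]$, bounded by $n+1$, with bounded first and second derivatives. Apply $\chi$ to each entry of $G$, compute the $Z_b^{(n)}$, and let $\tilde w_1$ be the value of $\nu$ at these variables. Set

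$$w_1=\tilde w_1\big/\mathbb E[\tilde w_1\mid G_{-1}],$$

and define $w_j$ by relabeling. Property (a) and the bounds on values and derivatives are immediate. W.h.p. the clipping changes nothing.

Let $\nu_L=\sum_{e(T)\le L}\hat\nu(T)H_T/\sigma_T$, and define $\nu_L^{(n)}$ by substituting $H_T^{(n)}$. The convergence in C.1 gives

$$\|\tilde w_1-\nu_L^{(n)}\|_2\to\|\nu-\nu_L\|_2=:\varepsilon_L,$$

and $\varepsilon_L\to0$ as $L\to\infty$. Every nonconstant monomial of $\nu_L^{(n)}$ is multilinear and contains an entry of row 1. Thus $\mathbb E[\nu_L^{(n)}\mid G_{-1}]=1$.

The denominator of $w_1$ consequently tends to $1$ in $L^2$, and $\|w_1-\tilde w_1\|_2\to0$. In particular $\mathbb E[w_1h_1^2]/n\to\mathbb E[\nu Z_\bullet^2]$, which proves (b).

**The covariance bound.** Let $F$ be invariant under relabeling, with $\mathbb E|\nabla F|^2\le n$. Put $\tilde F=F-\mathbb E[F\mid G_{-1}]$. The Gaussian Poincaré inequality in row 1 and symmetry give

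$$\mathbb E\tilde F^2\le\tfrac2n\,\mathbb E|\nabla F|^2\le2 .$$

Both $w_1$ and $\nu_L^{(n)}$ have conditional mean one, so

$$\big|\mathrm{Cov}(F,\bar w)-\mathrm{Cov}(F,\nu_L^{(n)})\big|=\big|\mathbb E[\tilde F(w_1-\nu_L^{(n)})]\big|\le\sqrt2\,\varepsilon_L+o(1),$$

uniformly in $F$.

Let $S_\tau$ be defined like $H_T^{(n)}$, but with the sum over all injective labelings of $\tau$. Averaging over the label of the root gives

$$\mathrm{Cov}(F,\nu_L^{(n)})=\frac1n\sum_{e(\tau)\le L}c_\tau\,\mathbb E[FS_\tau],\qquad c_\tau=\frac1{\sigma_\tau}\sum_{x\in\tau}\hat\nu(\tau,x).$$

The $S_\tau$ are orthogonal, with $-\mathcal LS_\tau=e(\tau)S_\tau$ and $\mathbb ES_\tau^2\le n\sigma_\tau$. The covariance thus equals $\mathbb E[\nabla F\cdot\nabla Y]$, where

$$Y=\sum_{e(\tau)\le L}\frac{c_\tau S_\tau}{n\,e(\tau)},\qquad\mathbb E|\nabla Y|^2\le\frac{\mathcal E(\nu)}n .$$

Its absolute value is at most $\sqrt{\mathcal E(\nu)}\le\delta/2$. Choosing $L$ and then $n_0$ large proves (c). ∎

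## D. Verification of the Integral Inequalities

**Lemma D.1.** *There are continuous, positive, strictly decreasing functions $Q,\Pi$ on $[0,\infty)$, with $Q(0)=1$ and $\Pi(0)=1.68$, such that*
$$g(u)=e^u\big[V(Q(u))R'(\Pi(u))-1\big],\qquad\psi(u)=e^{-u}V'(Q(u))R(\Pi(u))$$
*satisfy, for all $u\ge0$,*

$$e^u\int_u^\infty(v-u)\,\psi(v)\,dv\le\Pi(u), \tag{10}$$

$$1+\int_0^u\min(v,u-v)\,g(v)\,dv\le e^uQ(u). \tag{11}$$

*Proof.* We define the functions by the table below and reduce both inequalities to its nodes $u_0<\dots<u_{17}$.

Write $Q=e^{-u}J$, where $J(0)=1$ and $\log J$ has slope $\kappa_i$ on $[u_{i-1},u_i]$. Interpolate $\log\Pi$ linearly between the nodes. For $u\ge3$, let both $Q$ and $\Pi$ decay at exponential rate $1/2$.

| $u_i$ | $\kappa_i$ | $\Pi$ | $\bar\psi$ | $\bar g$ | $X\le$ | $D/B_i\le$ |
|---|---|---|---|---|---|---|
| 0 | | 1.68 | | | 1.669 | |
| 1/256 | .07 | 1.39 | 4745 | 37.0 | 1.369 | .81 |
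| 1/128 | .09 | 1.30 | 1593 | 18.5 | 1.278 | .97 |
| 1/64 | .11 | 1.18 | 528 | 9.83 | 1.165 | .97 |
| 1/32 | .12 | 1.04 | 171.2 | 6.08 | 1.032 | .96 |
| 3/64 | .14 | .955 | 88.6 | 4.61 | .944 | .95 |
| 1/16 | .15 | .885 | 55.0 | 3.76 | .878 | .95 |
| 3/32 | .17 | .790 | 28.2 | 2.84 | .781 | .94 |
| 1/8 | .18 | .715 | 17.3 | 2.31 | .709 | .95 |
| 3/16 | .20 | .615 | 8.64 | 1.745 | .607 | .95 |
| 1/4 | .21 | .540 | 5.18 | 1.43 | .535 | .97 |
| 3/8 | .23 | .439 | 2.462 | 1.086 | .436 | .98 |
| 1/2 | .25 | .371 | 1.413 | .903 | .368 | .98 |
| 3/4 | .27 | .281 | .606 | .713 | .280 | .99 |
| 1 | .29 | .224 | .310 | .618 | .223 | .99 |
| 3/2 | .32 | .154 | .1034 | .543 | .152 | .99 |
| 2 | .34 | .112 | .0397 | .535 | .111 | .97 |
| 3 | .40 | .065 | .0072 | .655 | .0643 | .96 |

**Majorants.** The slopes of $\log Q$ and $\log\Pi$ increase, so both functions are log-convex. The functions $V'(q)R(p)$ and $V(q)R'(p)-1$ are power series with nonnegative coefficients and no constant term. Hence $\psi$ and $g$ are log-convex.

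Direct substitution shows that the columns $\bar\psi,\bar g$ bound $\psi,g$ at the nodes. Their log-linear interpolants therefore bound $\psi,g$ on $[u_1,3]$.

On $(0,u_1]$ the function $\sqrt v\,V(Q(v))$ increases. We have $V(Q(u_1))<11.754$, $R(1.68)<3.689$ and $R'(1.68)<3.128$. We may thus take

$$\bar\psi(v)=6000\,(u_1/v)^{3/2},\qquad\bar g(v)=37\,(u_1/v)^{1/2}\qquad(v<u_1).$$

Since the two power series have no constant term, we may also take

$$\bar\psi(v)=0.0072\,e^{-3(v-3)/2},\qquad\bar g(v)=0.655\,e^{(v-3)/2}\qquad(v\ge3).$$

Define

$$X(u)=e^u\int_u^\infty(v-u)\,\bar\psi(v)\,dv,\qquad D(u)=\int_0^u\min(v,u-v)\,\bar g(v)\,dv,$$

$$B_i=J(u_{i-1})\big(1+\kappa_i(u_i-u_{i-1})\big)-1 .$$

These integrals are elementary. A log-linear function on $[a,a+h]$ with end values $y_0,y_1$ and $L=\log(y_0/y_1)$ has

$$\text{mass }\ \frac{h(y_0-y_1)}L\qquad\text{and center of mass }\ a+h\Big(\frac1L-\frac1{e^L-1}\Big).$$

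The last two columns list the resulting values of $X(u_i)$ and $D(u_i)/B_i$, rounded upward.

**Inequality (10).** Its left side equals $\int_0^\infty v\,e^u\psi(u+v)\,dv$, which is log-convex in $u$. At each node it is at most $X\le\Pi$. Since $\Pi$ is log-linear between nodes, (10) holds on $[0,3]$. For $u\ge3$ we have $X(u)=X(3)e^{-(u-3)/2}\le\Pi(u)$.

**Inequality (11).** It suffices to prove $1+D\le J$. We have

$$D'(u)=\int_{u/2}^u\bar g,\qquad D''(u)=\bar g(u)-\tfrac12\bar g(u/2).$$

The second derivative is positive on $(0,u_1]$. On each later interval between nodes, $\log\bar g(u)$ is linear and $\log\bar g(u/2)$ is convex. It is therefore enough to check $2\bar g(u)\ge\bar g(u/2)$ at the nodes, where it holds by the table. So $D$ is convex on $[0,3]$.

On $[u_{i-1},u_i]$, the function $J$ lies above its tangent at the left endpoint. That tangent has end values $J(u_{i-1})$ and $1+B_i$. Since $D(0)=0$ and $D(u_i)\le B_i$, convexity and induction give $1+D\le J$ on $[0,3]$.

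Finally, $J(3)>2.64$. Hence $\bar g\le J/4$ on $[3,\infty)$, and $\int_{3/2}^3\bar g<1<J(3)/2$. For $u\ge3$ it follows that

$$D'(u)\le\frac{J(3)}2+\int_3^u\frac J4=\frac{J(u)}2=J'(u).$$

This proves (11) for all $u\ge0$. ∎
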